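\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\tracr}{\texttt{Tracr}}
\newcommand{\ind}{\mathbf{1}}

\title{One Subtraction: Why an Attention Head Cannot\\
Take the ``Or'' of Two Generic Selectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the obstruction to combining selectors in the
\tracr{} compiler. The obstruction says that one attention head can implement
the \texttt{or} of two non-constant selectors only if both predicates have rank
one. Our proof switches one selector off and on, and subtracts. The two factors
of the other predicate can be read from the difference. The same formula also
decides which rank-one pairs can be implemented, a question the original paper
left open: they are the pairs in which at least one predicate ignores its key.
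\end{abstract}

\section{Introduction}

Boolean combinations of attention patterns are easy to write in the RASP
language \citep{weiss2021}, but they can be impossible to realise in one
attention head. For this reason the \tracr{} compiler of \citet{lindner2023}
accepts only a few of them.

The one formally stated result of that paper, Lemma~F.1, explains the difficulty
for \texttt{or}. Its statement says that the two predicates must be very
special, and the end of its proof makes this precise: one predicate is constant,
or both have rank one. We prove this precise form under the same hypotheses.

Our idea is to study the \emph{slack} of a key, the amount by which its logit
falls short of being selected. While the second selector is on, every slack is
zero. Subtracting this zero from the slack while the second selector is off
removes the only term that couples the query and key of the first selector.

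In this note, we:
(1) Prove the obstruction from this one identity (Section~\ref{sec:proof});
(2) Use the identity to settle the rank-one case (Section~\ref{sec:converse});
(3) Show that no proof can rely on fewer than four queries
(Section~\ref{sec:four}).
Section~\ref{sec:related} compares our proof with the original.

\section{Background}

We first fix notation for the setting of
\citet[Appendices D.1 and F]{lindner2023}. None of our proofs uses an earlier
result.

\subsection{Selectors}

A selector applies a $\{0,1\}$-valued predicate to a query variable and a key
variable. We consider two selectors, with predicates $A(a,x)$ and $B(b,y)$. The
query values $a,b$ and the key values $x,y$ range over finite sets. The four
variables occupy orthogonal subspaces of the residual stream, and we identify
each value with its one-hot vector.

Each token position thus carries a \emph{query} $q=a+b$ and a \emph{key}
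$k=x+y$. In the combined selector $A\vee B$, the query $a+b$ \emph{selects} the
key $x+y$ if $A(a,x)=1$ or $B(b,y)=1$. As in the original lemma, no combination
of values is excluded: any query and any two keys appear together in some input.

\paragraph{Rank one.} A non-zero predicate has \emph{rank one} if
$A(a,x)=u(a)\,v(x)$ for some $\{0,1\}$-valued functions $u$ and $v$. A predicate
\emph{ignores its key} if $A(a,x)$ depends only on $a$.

\subsection{Attention Heads}

A head consists of a real matrix $W$ and a number $\beta$. From a position with
query $q$, it gives logit $q^\top Wk$ to a position with key $k$, and logit
$\beta$ to the beginning-of-sequence (BOS) token. The attention weights are the
softmax of the logits divided by a temperature $T>0$.

The head \emph{implements} $A\vee B$ if, on every input and from every token
position, the weights converge as $T\to0$ to the uniform distribution on the
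selected positions. If no position is selected, all the weight must go to BOS in
the limit.

\section{A Short Proof of the Obstruction}\label{sec:proof}

A natural attempt at $A\vee B$ uses the logit $A(a,x)+B(b,y)$. It can fail
because a key that satisfies both predicates beats a key that satisfies only
one, whereas the two should tie. The theorem says that, apart from special
cases, no other choice of $W$ succeeds.

\begin{theorem}[{\citealp[Lemma F.1]{lindner2023}}]\label{thm:main}
If a head implements $A\vee B$, then one of $A$ and $B$ is constant, or both
have rank one.
\end{theorem}

\begin{proof}
Suppose neither predicate is constant. By symmetry, it suffices to factor $A$.

\medskip\noindent\textbf{1. Define the slack.}
Let $q$ select $k$. The weight on a key $k'$ divided by the weight on $k$ is
$\exp\bigl(q^\top W(k'-k)/T\bigr)$. This tends to $1$ if $q$ selects $k'$, and
to $0$ otherwise. So the keys selected by $q$ share one logit $m(q)$, and all
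other keys have smaller logits. For a query that selects no key, let $m(q)$ be
any number above all its logits. Then
\begin{equation}\label{eq:slack}
s(q,k):=m(q)-q^\top Wk\;\ge\;0,
\qquad\text{with equality exactly when $q$ selects $k$.}
\end{equation}

\noindent\textbf{2. Subtract.}
Choose values with $B(b_0,y_0)=0$ and $B(b_1,y_1)=1$, and put
\[
s_i(a,x):=s(a+b_i,\,x+y_i)
=\underbrace{m(a+b_i)-(a+b_i)^\top Wy_i}_{f_i(a)}
\;-\;b_i^\top Wx\;-\;a^\top Wx .
\]
By \eqref{eq:slack}, $s_1$ is identically zero, so
\begin{equation}\label{eq:split}
s_0(a,x)=s_0(a,x)-s_1(a,x)
=\underbrace{f_0(a)-f_1(a)}_{f(a)}+\underbrace{(b_1-b_0)^\top Wx}_{g(x)} .
\end{equation}
Since $A$ is non-zero, \eqref{eq:slack} also says that $s_0$ attains its minimum
exactly where $A=1$. But $f(a)+g(x)$ is minimal exactly when both summands are.
Hence
\begin{equation}\label{eq:factor}
A(a,x)=\ind[a\text{ minimises }f]\cdot\ind[x\text{ minimises }g],
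\end{equation}
and $A$ has rank one.
\end{proof}

The BOS logit plays no part in this proof. Step~1 needs only that the selected
positions have equal positive limiting weights and that the unselected ones have
limiting weight zero. The theorem therefore also covers the variant in \tracr{}
that always attends to BOS alongside the selected positions.

\section{Exploring the Obstruction}

The proof of the original result is now complete. In this section, we ask how
far its conclusion can be sharpened and how much of its hypothesis is needed.

\subsection{Which Rank-One Pairs Can Be Implemented?}\label{sec:converse}

\citet{lindner2023} leave open whether \texttt{or} can be implemented for
rank-one predicates. The formula for $g$ in \eqref{eq:split} gives one more
necessary condition, and together the conditions are sufficient.

\begin{theorem}\label{thm:exact}
Let $A$ and $B$ be non-constant. Some head implements $A\vee B$ if and only if
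both predicates have rank one and at least one of them ignores its key.
\end{theorem}

\begin{proof}
Suppose a head exists. Both predicates have rank one by
Theorem~\ref{thm:main}. If $B$ does not ignore its key, we can choose $b_0=b_1$
in Step~2. Then $g=0$, so $A$ ignores its key by \eqref{eq:factor}.

Conversely, after exchanging $A$ and $B$ if necessary, write
$A(a,x)=u(a)\,v(x)$ and $B(b,y)=t(b)$. Take $\beta=3/2$ and define the entries
of $W$ by
\begin{equation}\label{eq:head}
a^\top Wx=u(a)+v(x),\qquad
b^\top Wx=t(b)\bigl(2-v(x)\bigr),\qquad
a^\top Wy=b^\top Wy=0 .
\end{equation}
Fix a query $a+b$. If $t(b)=1$, every key is selected and has logit $u(a)+2$. If
$t(b)=0$, the logit is $u(a)+v(x)$, which is $2$ on selected keys and at most
$1$ on the others. In both cases the selected keys tie above $\beta$ and all
other keys lie below $\beta$. As $T\to0$, the softmax converges to the uniform
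distribution on the positions of largest logit, so the head implements
$A\vee B$.
\end{proof}

If one predicate is constant, say $B$, a head always exists. Let $a^\top Wx$ be
the truth value of $A(a,x)\vee B$, set all other entries of $W$ to zero, and
take $\beta=1/2$. This completes the classification.

For example, suppose each position stores a colour and a shape as separate key
variables. One head cannot attend uniformly to the positions that are red or
square, although both predicates have rank one. One head can attend to the red
positions by default and to all positions when a flag in the query is set.

\subsection{Could a Proof Use Fewer Queries?}\label{sec:four}

To rule out a non-zero $2\times2$ minor of $A$ in rows $a$ and $a'$, our proof
uses the four queries $a+b_i$ and $a'+b_i$ with $i\in\{0,1\}$. Three queries do
not suffice in general.

Let $a$, $x$ and $b$ take two values each. Let $A$ be the $2\times2$ identity
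matrix, and let $B(b,y)=t(b)$ be non-constant. By Theorem~\ref{thm:main}, no
head implements $A\vee B$. However, any three of the four vectors $a+b$ are
linearly independent. We can therefore choose $W$ with $Wy=0$ for all $y$ and
\[
(a+b)^\top Wx=\max\{A(a,x),\,t(b)\}
\]
for these three queries and all $x$. With $\beta=1/2$, this head has the correct
limiting weights at all three queries on every input.

\section{Related Work}\label{sec:related}

The closest work is Appendix~F of \citet{lindner2023}, whose results that paper
attributes to J\'anos Kram\'ar. It contains the only earlier proof of
Theorem~\ref{thm:main} that we know of. We take two ideas from it: selected keys
must tie for the largest logit, and it helps to fix one setting in which $B$
holds and one in which it fails.

From there, the original proof derives a relation between the logits of two keys
of $A$. It uses this relation to compare two queries of $A$, and deduces that
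they have the same maximisers among keys with a fixed $y$. It then distinguishes
empty from non-empty rows and turns the pairwise comparison of rows into a
factorisation. Equation~\eqref{eq:split} replaces this chain. It needs no second
key or query of $A$, treats all rows alike, and displays both factors.

Our proof also avoids a slip in the first of those steps. In our notation, the
original infers $a^\top Wx=a^\top Wx'$, whereas the tie gives only
$(a+b_1)^\top Wx=(a+b_1)^\top Wx'$. The head \eqref{eq:head} violates the former
equation whenever $v$ is non-constant. The slip can be repaired, because the
later steps need only that $a^\top W(x-x')$ is independent of $a$.

The tools we add are familiar from other areas. Slacks are standard in linear
programming \citep[e.g.,][]{yannakakis1991}, and encoding a constraint as the
zero set of a non-negative penalty is standard in pseudo-Boolean optimisation
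\citep{boros2002}. Cancelling terms that depend on too few variables is in the
tradition of \citet{minsky1969}. \citet{rajaraman2026} use such a cancellation
to bound the number of attention heads needed for parity, and
\citet{viswanathan2026} bound head counts by threshold degree. Both study the
Boolean output of an attention layer, whereas our question concerns the
attention pattern itself.

\section{Discussion \& Conclusion}

We proved the obstruction to \texttt{or} by writing the slack as a function of
the query plus a function of the key.

\paragraph{Applications.} Theorem~\ref{thm:exact} lets a compiler decide from
the two predicate tables whether their \texttt{or} fits in one head. When it
does, Section~\ref{sec:converse} supplies the weights.

\paragraph{Limitations.} Like the original lemma, our results concern one head
reading four separately stored variables whose values combine freely. Shared
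variables or excluded combinations can make more patterns possible. So can an
earlier layer that encodes pairs of values jointly, as \citet{lindner2023}
describe.

\end{document}
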